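\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathbb T}
\newcommand{\act}{\mathbf a}
\newcommand{\BR}{\mathrm{BR}}

\newtheorem{thm}{Theorem}
\newtheorem{proposn}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Equilibrium Cycles and Curb Sets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Walunj, Singhal, Kavitha and Nair showed that, in games where best responses
always exist, equilibrium cycles are the minimal curb sets that contain no pure
Nash equilibrium. We give a shorter proof, which obtains both directions at once
from one observation: \emph{unrest} is the \emph{stability} requirement with the
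current action deleted. The theorem needs both notions to be defined over the
same family of product sets, for instance the closed ones, and we prove it for
every such family. If cycles must be closed but curb sets need not be, as in the
printed definitions, both directions fail in a two-player game with compact
action sets and continuous payoffs. The same observation gives a short proof
that, in any game, distinct equilibrium cycles are disjoint.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many strategic interactions never come to rest. When players take turns
improving their actions, play may circle forever without reaching a pure Nash
equilibrium (NE). Set-valued solution concepts describe where such play remains.
A classical one is the minimal curb set of \citet{basu}, a minimal product set
that contains its own best responses. A recent one is the \emph{equilibrium
cycle} (EC) of \citet{walunj}. It is defined by three conditions, called
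stability, unrest and minimality, none of which mentions best responses. The main
theorem of that paper (Theorem~1 there) joins the two concepts: when best
responses always exist, the ECs are the minimal curb sets that contain no pure NE.

In this paper, we give a simpler proof of that theorem. The following game
illustrates the idea, and also a point in the statement that needs care.

\begin{example}[Spacing game]\label{ex:spacing}
Two players choose points on the circle $\T=\mathbb R/\mathbb Z$, with arc
distance $d$. For a fixed irrational $\alpha\in(0,1/2)$, their utilities are
\[
\U_1(a_1,a_2)=-|d(a_1,a_2)-\alpha|,\qquad \U_2(a_1,a_2)=-d(a_1,a_2).
\]
\end{example}

Think of two vendors on a ring road. The first wants to stand at distance
$\alpha$ from the second, who wants to stand with the first. Their best responses
are $a_2\pm\alpha$ and $a_1$, respectively. Let $H\subset\T$ be the set of
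integer multiples of $\alpha$. At every profile in $H\times H$, two things hold:

$\bullet$ \emph{Stability}: for \emph{every} player $i$, all best responses lie
in $H$.

$\bullet$ \emph{Unrest}: for \emph{some} player $i$, all best responses lie in
$H\setminus\{a_i\}$.

\noindent The two lines apply one test to two different sets. Our proof consists
of writing the general definition in this form and evaluating the test once.

The point that needs care is that $H$ is not closed. As printed, the definitions
of \citet{walunj} require ECs to be closed, but do not require this of curb sets.
Under that literal reading the theorem is false, and Example~\ref{ex:spacing}
refutes both of its directions (Proposition~\ref{prop:spacing}). The original
proof tacitly uses one family of sets for both notions. We make this convention
explicit and prove the theorem for \emph{every} choice of the family
(Theorem~\ref{thm:main}), with no further assumption on the game.

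\subsection{Related Literature}

The only earlier proof that we know of is that of \citet{walunj}.\footnote{Theorem
numbers and remarks on the printed definitions refer to the version of
arXiv:2411.08471 available to us.} It is elementary, and treats the two
directions separately, one condition at a time. The link between stability and
closure under best responses is already in that proof. Our contribution is to
recognize unrest as a second instance of the same link, so that neither the two
directions nor the two conditions need separate arguments.

Curb sets originate with \citet{basu}, who work with compact sets and with best
responses to mixed beliefs. We follow \citet{walunj} in using responses to pure
profiles. \citet{hurkens} relates curb sets to learning, and \citet{duggan} study
set-valued solutions in a general framework of choice sets. The best response
graph of a finite game appears in \citet{young}.

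Proving that minimal sets are disjoint by intersecting them is a standard method.
It is used for curb sets by \citet[Theorem~2 and Corollary~1]{benisch} and for
ECs by \citet{walunj}. Section~\ref{sec:final} keeps this method and removes the
case analysis. Example~\ref{ex:spacing} adapts the irrational rotation, a
textbook example in topological dynamics.

\section{Equilibrium Cycle: Definition and conventions}

A game has finitely many players. Player $i$ has a nonempty action set $\A_i$ in
a metric space, and a utility function $\U_i:\A\to\mathbb R$, where
$\A=\prod_i\A_i$. We write profiles as $\act=(a_i,\act_{-i})$. An action $s$
\emph{beats} an action $t$ against $\act_{-i}$ if
$\U_i(s,\act_{-i})>\U_i(t,\act_{-i})$.

A \emph{rectangle} is a nonempty product set $X=\prod_iX_i\subseteq\A$. Let $\R$
be any family of rectangles.

\begin{defn}[Equilibrium cycle]\label{def:ec}
A rectangle $X\in\R$ is an $\R$-equilibrium cycle ($\R$-EC) if the following
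hold.
\begin{enumerate}
\item \textbf{[Stability]} For each $\act\in X$ and each player $i$, some action
in $X_i$ beats every action in $\A_i\setminus X_i$ against $\act_{-i}$.
\item \textbf{[Unrest]} For each $\act\in X$, there are a player $i$ and an
action in $X_i$ that beats both $a_i$ and every action in $\A_i\setminus X_i$
against $\act_{-i}$.
\item \textbf{[Minimality]} No proper subset of $X$ that belongs to $\R$
satisfies conditions 1 and 2.
\end{enumerate}
\end{defn}

Taking $\R$ to be the family of closed rectangles gives the definition of
\citet{walunj}, in which nonemptiness is implicit. The term EC without a prefix
always refers to this case.

\section{Connection with curb sets and sink components}

We first prove the main theorem and explain why its convention is needed. We then
apply it to finite games.

\subsection{Curb sets in games with best responses}

Let $\BR_i(\act_{-i})$ be the set of maximizers of $\U_i(\cdot,\act_{-i})$ on
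$\A_i$. A game is a \emph{BR game} if all these sets are nonempty.

\begin{defn}[Curb set]
A rectangle $X$ in a BR game is a curb set if $\BR_i(\act_{-i})\subseteq X_i$ for
every $\act\in X$ and every $i$. A curb set is \emph{non-trivial} if it contains
no pure NE. It is \emph{$\R$-minimal} if it belongs to $\R$ and no proper subset
of it in $\R$ is a curb set.
\end{defn}

\begin{thm}\label{thm:main}
In a BR game, for any family $\R$ of rectangles, the $\R$-ECs are exactly the
non-trivial $\R$-minimal curb sets. In particular, the ECs are exactly the
non-trivial curb sets that are minimal in the family of closed rectangles.
\end{thm}

\begin{proof}
Say that a set $S\subseteq\A_i$ \emph{wins} against $\act_{-i}$ if some action in
$S$ beats every action outside $S$. The actions outside $X_i\setminus\{a_i\}$ are
$a_i$ and those outside $X_i$. So stability and unrest say, respectively, that at
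each $\act\in X$,
\begin{align}
X_i &\ \text{ wins against $\act_{-i}$ for every } i,\label{eq:S}\\
X_i\setminus\{a_i\} &\ \text{ wins against $\act_{-i}$ for some } i.\label{eq:U}
\end{align}
In a BR game, $S$ wins if and only if $\BR_i(\act_{-i})\subseteq S$: a beaten
action is not a best response, and a best response beats every action that is not
one. Thus \eqref{eq:S} says that $X$ is a curb set. For a curb set, \eqref{eq:U}
then says that at each $\act\in X$ some $a_i$ is not a best response, that is,
$X$ is non-trivial.

Hence the $\R$-ECs are the minimal members among the non-trivial curb sets in
$\R$. Every curb subset of a non-trivial curb set is non-trivial, so these are
exactly the non-trivial $\R$-minimal curb sets.
\end{proof}

The proof uses only the definitions. The original argument checks stability and
unrest separately, invokes a lemma excluding pure NEs, and proves minimality
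twice by contradiction. Here one equivalence, applied to $X_i$ and to
$X_i\setminus\{a_i\}$, shows that the two notions minimize over the same sets.

We now turn to the literal reading, in which ECs are closed but curb sets range
over all rectangles. Part~(i) of the original proof does not check that the given
curb set is closed, and Part~(ii) does not check this for the smaller curb set
that it considers. Neither step can be supplied, even with compact action sets
and continuous utilities.

\begin{proposn}\label{prop:spacing}
In the game of Example~\ref{ex:spacing}, every curb set is non-trivial, and the
curb sets that are minimal among all rectangles are the sets $(x+H)^2$,
$x\in\T$. None of these is an EC. The only EC is $\T^2$.
\end{proposn}

\begin{proof}
We have $\BR_1(a_2)=\{a_2-\alpha,a_2+\alpha\}$ and $\BR_2(a_1)=\{a_1\}$, so there
is no pure NE. A rectangle $X_1\times X_2$ is a curb set if and only if
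\[
(X_2-\alpha)\cup(X_2+\alpha)\subseteq X_1\subseteq X_2 .
\]
These inclusions force $X_2+\alpha=X_2$, and hence $X_1=X_2$. So the curb sets
are the sets $K^2$, where $K$ is a nonempty union of cosets of $H$. The minimal
ones use a single coset. Since $\alpha$ is irrational, each coset is countable
and dense in $\T$. Therefore $\T^2$ is the only closed curb set, and
Theorem~\ref{thm:main} shows that it is the only EC.
\end{proof}

Theorem~\ref{thm:main} also shows what remains true under the literal reading.

\begin{coro}
Consider a BR game.
\begin{enumerate}[(i)]
\item A non-trivial curb set that is minimal among all rectangles is an EC if and
only if it is closed.
\item Every EC is a non-trivial curb set with no closed proper curb subset. A
finite EC is minimal among all curb sets.
\end{enumerate}
\end{coro}

\begin{proof}
ECs are closed by definition, and a closed curb set that is minimal among all
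rectangles is minimal among the closed ones. Subsets of a finite set are closed.
Both parts now follow from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Sink components in finite games}

A finite game is a BR game in which every rectangle is closed, so the two
readings agree. Its \emph{best response graph} has node set $\A$, and an edge
from $\act$ to $(b_i,\act_{-i})$ whenever $b_i\in\BR_i(\act_{-i})$ and
$a_i\notin\BR_i(\act_{-i})$. A \emph{sink component} is the node set of a
strongly connected component that no edge leaves.

\begin{thm}\label{thm:sink}
Consider a finite game.
\begin{enumerate}[(i)]
\item Let a rectangle $X$ be a sink component with at least two nodes. Then $X$
is an EC if and only if it is a curb set. This is always the case when best
responses are unique.
\item Every EC contains a sink component with at least two nodes.
\end{enumerate}
\end{thm}

\begin{proof}
No edge leaves a curb set, and the pure NEs are the nodes with no outgoing edge.

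In (i), strong connectivity therefore shows that $X$ contains no pure NE and no
proper curb subset. Theorem~\ref{thm:main} gives the equivalence. Suppose that
best responses are unique, and let $\act\in X$. The best response $b_i$ to
$\act_{-i}$ either equals $a_i$ or gives an edge from $\act$ to
$(b_i,\act_{-i})$. In both cases $b_i\in X_i$, so $X$ is a curb set.

In (ii), an EC is a curb set, so no edge leaves it and it contains a sink
component. A sink component with one node would be a pure NE, which
Theorem~\ref{thm:main} excludes.
\end{proof}

Part (ii) is Theorem~2(ii) of \citet{walunj}. Part (i) is narrower than their
Theorem~2(i), which asserts that $X$ is always an EC. That assertion can fail
when there are ties. Add to matching pennies a third player who has two actions
and a constant utility, and who does not affect the others. Fixing this player's
action gives a rectangular sink component with four nodes. It is not stable,
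because the other action is equally good.

\section{A final remark on disjointness}\label{sec:final}

The restatements \eqref{eq:S} and \eqref{eq:U} do not use the existence of best
responses. They therefore also give a short proof of Theorem~3 of \citet{walunj}.

\begin{thm}
In any game, distinct ECs are disjoint.
\end{thm}

\begin{proof}
If $S$ and $S'$ both win against $\act_{-i}$, then so does $S\cap S'$. Indeed,
take a witnessing action for each set, and choose one of the two with the larger
utility. It beats every action outside $S\cap S'$. Since it does not beat itself,
it lies in $S\cap S'$.

Let the ECs $\E$ and $\F$ intersect, so that $X=\E\cap\F$ is a closed rectangle.
At each $\act\in X$, every $X_i=\E_i\cap\F_i$ wins. So does
$X_i\setminus\{a_i\}=(\E_i\setminus\{a_i\})\cap\F_i$, for the player $i$ given by
the unrest of $\E$. Thus $X$ satisfies \eqref{eq:S} and \eqref{eq:U}, and
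minimality gives $\E=X=\F$.
\end{proof}

\section{Concluding remarks}

Stability and unrest both ask that a set of actions have a member that beats
everything outside it. When best responses exist, the sets with this property are
those that contain all best responses. This gives the equivalence with
non-trivial minimal curb sets, provided both notions use the same family of
rectangles. In an arbitrary game, the sets with this property are still closed
under pairwise intersection, and this gives the disjointness of equilibrium
cycles.

\end{document}
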